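\documentclass[envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\dimn}{\mathrm{dim}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\E}{E}

\title{A Simple Analysis of Distributed MIS in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Kutten, Nanongkai, Pandurangan and Robinson gave randomized distributed algorithms for the Maximal Independent Set (MIS) problem in hypergraphs. Their main CONGEST bounds rest on Kelsen's analysis of the Beame--Luby algorithm, which Harris later simplified using a concentration inequality for polynomials.

We give a short, self-contained proof of their theorem that uses no concentration inequality and does not track degrees. We simulate the greedy algorithm on a random order, and analyze the simulation by counting the ways to move nodes earlier in that order. The resulting CONGEST bound is also stronger: on a hypergraph with $n$ nodes, dimension $\dimn$ and maximum degree $\Delta$, the expected number of rounds is $O((\log n+\min\{\dimn,\log\Delta\})^{11})$. This is polylogarithmic in the number of nodes plus hyperedges. The same algorithm shows that finding an MIS of an explicitly listed hypergraph is in RNC.
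\end{abstract}

\section{Introduction}\label{sec:intro}

Computing a maximal independent set is a basic way to break symmetry in a network. In graphs, $O(\log n)$ randomized rounds with short messages suffice~\cite{Luby}. In hypergraphs\footnote{A set of nodes is \emph{independent} if it contains no hyperedge, and \emph{dependent} otherwise. We write $n$ and $m$ for the numbers of nodes and hyperedges, $\dimn$ for the largest size of a hyperedge, and $\Delta$ for the largest number of hyperedges through a node. Logarithms are binary.} the problem has proved much harder, and the question of a polylogarithmic parallel algorithm goes back at least to 1990~\cite{BL,KR}. One obstacle is that accepting a node shrinks the hyperedges through it. The number of small hyperedges can therefore grow while an algorithm runs.

Kutten, Nanongkai, Pandurangan and Robinson~\cite[Theorem~1]{KNPR} proved that, in two natural network representations of a hypergraph, an MIS can be found in expected time
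\begin{enumerate}
\item $O(\log^2 n)$ in the LOCAL model;
\item $O(\log^{(\dimn+4)!+4}n)$ in the CONGEST model, for constant dimension;
\item $O(\min\{\Delta^{\eps}\log^{(1/\eps)^{O(1/\eps)}}n,\sqrt n\})$ in the CONGEST model, for any dimension, where $1\le 1/\eps\le \frac{\log\log n}{c\log\log\log n}-1$ and $c$ is a large constant.
\end{enumerate}
The bounds $O(\log^2 n)$ and $O(\sqrt n)$ have short proofs. The difficulty lies in the other two, which depend on the analysis of the Beame--Luby algorithm~\cite{BL} by Kelsen~\cite{Kelsen} and by Bercea et al.~\cite{BGHS}. This paper replaces that part by an elementary argument.

\subsection{Main Results}

\paragraph{Hypergraph MIS.}
We prove all three statements, in both representations, without using any outside result (Theorem~\ref{thm:mis}). The two difficult bounds follow from a single CONGEST algorithm with expected running time
\[
O\bigl((\log n+\min\{\dimn,\log\Delta\})^{11}\bigr).
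\]
This algorithm needs no knowledge of $n$, $\Delta$ or $\dimn$. For the $O(\log^2 n)$ and $O(\sqrt n)$ bounds we assume that nodes know a polynomial upper bound on $n$, which the algorithms of~\cite{KNPR} also use.

\paragraph{Polylogarithmic time in any dimension.}
Since $\Delta\le m$, the expected time is $\polylog(m+n)$. The same holds on a PRAM with linearly many processors when the hyperedges are listed in the input (Corollary~\ref{cor:pram}). To our knowledge both bounds are new; the questions are raised in~\cite{KR,KNPR,KZ}. We do not obtain $\polylog n$ time for arbitrarily large $m$.

\subsection{Technical Overview and Other Related Work}

The simplest earlier treatment that we know of is due to Harris~\cite[Section~2]{Harris}. He obtains $(\log n)^{2^{\dimn+3}+O(1)}$ CONGEST rounds, and avoids the network decomposition used in~\cite{KNPR}. His proof tracks the number of hyperedges of each size that contain each small set of nodes. It bounds the growth of these numbers by the Schudy--Sviridenko inequality~\cite{SS}, shows that large ones tend to drop to zero, and balances the two effects through a hierarchy of thresholds. Kuhn and Zheng~\cite{KZ} give a polylogarithmic CONGEST algorithm for linear hypergraphs, and Balliu et al.~\cite{BBKO} study the dependence on degree and dimension in the LOCAL model.

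We instead cut a random order into batches and compute the greedy MIS one batch at a time. Blelloch, Fineman and Shun~\cite{BFS} analyzed the greedy algorithm on graphs in this way, using degree bounds. Our substitute for degree bounds is a \emph{locality lemma}: with good probability, each node lies in a small subset of its batch whose outcome the rest of the batch cannot affect. A node with no such subset starts a long chain of conflicts. Moving the last link of a chain earlier in the order can be done in many ways but undone in few, so long chains are unlikely. A simple local iteration then settles the batch, without having to find the subsets.

The count is in the spirit of the sampling lemma of G\"artner and Welzl~\cite{GW}, and growing a set by adding violators recalls Clarkson's algorithm~\cite{Clarkson}. Arguments that move nodes within a random order have been used for greedy MIS in graphs, for example in~\cite{YYI}. The remaining ingredients are known, and we prove them for completeness. Reducing the dimension by sampling comes from~\cite{KNPR,BGHS}. The $O(\sqrt n)$ bound is that of Karp, Upfal and Wigderson~\cite{KUW}, applied to the permutation rule of~\cite{BL}. The LOCAL bound uses the clustering of Linial and Saks~\cite{LS}. In these last two parts we follow the approach of~\cite{KNPR}.

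\section{Preliminaries}\label{sec:prelim}

Let $\cH$ be a hypergraph with at least one hyperedge and no empty one. For a set $P$ of nodes, $\cH[P]$ consists of $P$ and the hyperedges contained in $P$. We use the two representations of~\cite{KNPR}. The \emph{server-client} network has a server for each node and a client for each hyperedge, linked according to membership. In the \emph{vertex-centric} network, each node knows its hyperedges and is linked to their other members. This second network is called the \emph{server graph}. Rounds are synchronous, and nodes have distinct $O(\log n)$-bit identifiers. A link carries $O(\log n)$ bits per round in CONGEST, and any number of bits in LOCAL.

Every step of our CONGEST algorithms has the same form. Each node announces a short state. Each hyperedge flags some of its members, as a function of their states and identifiers. Each node then learns whether it was flagged. This takes $O(1)$ rounds in either representation, since the function can be evaluated by the client or by each member.

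\paragraph{Partial solutions.}
We grow an independent set $M$, initially empty. A node $v$ is \emph{blocked} if $M\cup\{v\}$ is dependent, and \emph{decided} if it is blocked or in $M$. One step updates this information. The \emph{residual hypergraph} $\cH_M$ has the undecided nodes as its nodes, and a hyperedge $e\setminus M$ for every hyperedge $e$ with no blocked node. Its hyperedges have at least two nodes, and its degree and dimension are at most those of $\cH$. A set $Z$ of undecided nodes is independent in $\cH_M$ exactly when $M\cup Z$ is independent in $\cH$. Hence adding an MIS of $\cH_M[P]$ to $M$ decides all of $P$. Once all nodes are decided, $M$ is an MIS.

\paragraph{The greedy algorithm.}
Let $J$ be independent, and let $U$ be an ordered set disjoint from $J$. Scan $U$, accepting each node that forms an independent set with $J$ and the nodes accepted before it. Denote the set of accepted nodes by $\Gr(J,U)$, and put $\Gr(U)=\Gr(\emptyset,U)$. Induction along the order gives the following test.

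\begin{observation}\label{obs:greedy}
A set $X\subseteq U$ equals $\Gr(J,U)$ if and only if $J\cup X$ is independent and every $u\in U\setminus X$ has a \emph{witness}: a hyperedge through $u$ whose other nodes all lie in $J$ or among the nodes of $X$ that precede $u$.
\end{observation}

Two consequences drive the proof. In both, every rejected node keeps its witness.
\begin{enumerate}
\item[(A)] Moving nodes of $\Gr(U)$ earlier in the order does not change $\Gr(U)$.
\item[(B)] If $Y$ is disjoint from $U$ and $\Gr(U)\cup Y$ is independent, then $\Gr(U\cup Y)=\Gr(U)\cup Y$, wherever the nodes of $Y$ are inserted.
\end{enumerate}

\section{Distributed Algorithms for Hypergraph MIS}\label{sec:mis}

\begin{theorem}\label{thm:mis}
Suppose that nodes know a polynomial upper bound on $n$. In both representations, there are randomized algorithms that always output an MIS and have the following expected running times.
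\begin{enumerate}
\item $O(\log^2 n)$ in the LOCAL model.
\item $O((\dimn+\log n)^{11})$ in the CONGEST model.
\item $O(\min\{\log^{11}(n\Delta),\sqrt n\})$ in the CONGEST model, for any dimension.
\end{enumerate}
\end{theorem}

This contains the theorem of~\cite{KNPR}. For constant dimension, part~2 gives $O(\log^{11}n)$. For part~3, note that $\log^{11}\Delta=O(\eps^{-11}\Delta^{\eps})$. Thus $\log^{11}(n\Delta)=O(\Delta^{\eps}\log^{11}n)$, uniformly for $1\le 1/\eps\le\log n$. The exponent that~\cite{KNPR} abbreviates to $(1/\eps)^{O(1/\eps)}$ is $(5+1/\eps)!+4$, which exceeds $11$.\footnote{Read literally, the abbreviation tends to $1$ as $\eps\to1$. That reading is covered too. A permutation step (Section~\ref{sec:sqrt}) accepts an undecided node with probability $\Omega(1/\Delta)$, since it suffices that the node precede one fixed other member of each of its hyperedges. So the algorithm of that section also takes $O(\Delta\log n)$ expected time. Let $\eps\ge1/2$. If $\Delta\le\log^{22}n$, this is $O(\Delta^\eps\log^{1+22(1-\eps)}n)$, and $1+22(1-\eps)\le(1/\eps)^{22}$. Otherwise $\log^{11}(n\Delta)=O(\Delta^{1/2})$.}

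The new argument is in Sections~\ref{sec:locality} and~\ref{sec:bounded}.

\subsection{Locality in a Random Order}\label{sec:locality}

Let $d\ge2$ be an integer, let $\cH$ have dimension at most $d$, and put $\delta=1/(20d^6)$. Each node $v$ independently draws an \emph{age} $g(v)\in\{0,1,2,\dots\}$ with $\Pr[g(v)=a]=\delta(1-\delta)^a$. Order the nodes from oldest to youngest, breaking ties by identifier. The nodes of one age form a \emph{batch}. The probability $\Pr[g]$ of an assignment $g$ is proportional to $(1-\delta)^{\sum_v g(v)}$. Therefore
\begin{equation}\label{eq:shift}
\Pr[g]\le2\Pr[g']\quad\text{if $g'$ arises from $g$ by raising ages by at most $10d^6$ in total.}
\end{equation}

\begin{definition}[Closed Set]
Let $S$ be a batch, and let $I$ be the greedy independent set of the older nodes. A set $U\subseteq S$ is \emph{closed} if, for every $Y\subseteq S\setminus U$,
\[
I\cup Y\text{ is independent}\quad\Longrightarrow\quad I\cup\Gr(I,U)\cup Y\text{ is independent}.
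\]
The batch is \emph{good} if each of its nodes lies in a closed set of size at most $d^2$.
\end{definition}

\begin{lemma}[Locality Lemma]\label{lem:locality}
For every $a\ge0$, the batch of age $a$ is good with probability at least $1-2\delta n4^{-d}$.
\end{lemma}

\begin{proof}
We may assume that $a=0$. Otherwise, condition on the set of nodes of age at least $a$, discard the other nodes, and subtract $a$ from the remaining ages. These ages are again independent with the original distribution.

Let $S=\{v:g(v)=0\}$ and $I=\Gr(\{v:g(v)>0\})$. For $0\le i\le d$, put
\[
a_i=10d(d-i),\qquad I_i=\Gr(\{v:g(v)>a_i\})=\{v\in I:g(v)>a_i\}.
\]
Thus $I_0\subseteq\dots\subseteq I_d=I$ are successive snapshots of the greedy algorithm.

Consider a sequence $(v,Y_1,\dots,Y_k)$, of \emph{length} $k$ with $0\le k\le d$, in which $\{v\},Y_1,\dots,Y_k$ are disjoint nonempty sets of nodes. Write $U_i=\{v\}\cup Y_1\cup\dots\cup Y_{i-1}$. Given $J_0,\dots,J_k\subseteq I$, call the sequence a \emph{chain} if all its nodes lie in $S$ and, for $1\le i\le k$ and $X_i=\Gr(J_0,U_i)$,
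\begin{enumerate}
\item[(i)] $J_i\cup Y_i$ is independent;
\item[(ii)] $J_i\cup X_i\cup Y_i$ contains a hyperedge, and every hyperedge in it includes all of $Y_i$.
\end{enumerate}
In particular $|Y_i|\le d$. We use two kinds of chain: \emph{plain} chains, where every $J_i$ is $I$, and \emph{staggered} chains, where $J_i=I_i$.

If $v\in S$ lies in no closed set of size at most $d^2$, then $v$ starts a plain chain of length $d$. Indeed, given such a chain of length $i-1<d$, we have $|U_i|\le1+(d-1)d<d^2$, so $U_i$ is not closed. Let $Y_i$ be an inclusion-minimal set that violates closedness. It is nonempty and satisfies (i), and minimality gives (ii). It therefore suffices to bound the expected number of plain chains of length $d$. We first pass to staggered chains, whose last link can be moved without disturbing the others.

\medskip\noindent
\emph{Step 1: for each sequence $\sigma$ of length $d$, $\Pr[\sigma\text{ is plain}]\le2\Pr[\sigma\text{ is staggered}]$.}

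Suppose that $\sigma$ is a plain chain under $g$. For each $i$, choose a witness for every node rejected in forming $X_i=\Gr(I,U_i)$, and choose one hyperedge in $I\cup X_i\cup Y_i$. Since $S$ is ordered by identifiers, these choices can follow a fixed rule that depends only on $\sigma$ and $I$. At most $d^3$ hyperedges are chosen. Let $W$ be the set of their nodes that lie in $I$, so $|W|\le d^4$. Obtain $g'$ by adding $a_0=10d^2$ to the age of each node of $W$.

Under $g'$ the set $S$ is unchanged, and by (A) so is $I$. Moreover, now $W\subseteq I_i\subseteq I$ for all $i$. The chosen witnesses show that $\Gr(I_0,U_i)=\Gr(I,U_i)$, by Observation~\ref{obs:greedy}. Conditions (i) and (ii) survive the replacement of $I$ by its subset $I_i$, because the chosen hyperedge is still present. So $\sigma$ is staggered under $g'$. The map $g\mapsto g'$ is injective, since $g'$ determines $I$ and hence $W$. Now apply~\eqref{eq:shift}.

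\medskip\noindent
\emph{Step 2: the number $N_k$ of staggered chains of length $k$ satisfies $\E[N_k]\le\E[N_{k-1}]/4$ for $1\le k\le d$.}

Fix $\tau=(v,Y_1,\dots,Y_{k-1})$ and a nonempty set $Y$. Let $F_{\tau,Y}$ be the event that $\tau$ is staggered, that $I_k\cup\Gr(I_0,U_k)$ contains a hyperedge, and that every hyperedge in this set includes $Y$.

Suppose that $(\tau,Y)$ is staggered under $g$. Give each node of $Y$ any one of the $10d$ ages in $(a_k,a_{k-1}]$. This produces $(10d)^{|Y|}$ assignments $g'$, and each determines $g$ by resetting the ages in $Y$ to zero. The change does not affect $I_0,\dots,I_{k-1}$ or the ages in $U_k$. So $\tau$ remains staggered and $\Gr(I_0,U_k)$ is unchanged. By (i) and (B), the set $I_k$ gains exactly the nodes of $Y$. By (ii), every such $g'$ lies in $F_{\tau,Y}$. Ages rise by at most $10d^3$ in total, so~\eqref{eq:shift} gives
\[
\Pr[(\tau,Y)\text{ is staggered}]\le2\,(10d)^{-|Y|}\Pr[F_{\tau,Y}].
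\]
Under any one assignment, all sets $Y$ for which $F_{\tau,Y}$ holds are subsets of a single hyperedge. Hence
\[
\sum_Y\Pr[(\tau,Y)\text{ is staggered}]
\le2\sum_{j=1}^d\binom dj(10d)^{-j}\,\Pr[\tau\text{ is staggered}]
\le\tfrac29\Pr[\tau\text{ is staggered}].
\]
Summing over $\tau$ completes Step 2.

\medskip
Since $\E[N_0]=\E[|S|]\le\delta n$, the expected number of plain chains of length $d$ is at most $2\E[N_d]\le2\delta n4^{-d}$.
\qed
\end{proof}

\subsection{$O(d^{10})$ Time in the CONGEST Model When $d\ge\max\{\dimn,\log n+2\}$}\label{sec:bounded}

\begin{lemma}\label{lem:bounded}
Suppose that all nodes know an integer $d\ge2$ with $\dimn\le d$. In $O(d^{10})$ CONGEST rounds they can compute an independent set which, if $d\ge\log n+2$, is maximal with probability at least $1/2$.
\end{lemma}

\paragraph{Algorithm.}
Draw ages as above, and set $I=\emptyset$ and $T=d/\delta=20d^7$. Process the batches of ages $T-1,\dots,0$ in turn. For a batch $S$, start with $B=\emptyset$, perform the following iteration $d^2$ times, and then add $B$ to $I$.
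\begin{description}
\item[Propose.] Replace $B$ by the set of all $v\in S$ that are not the last node of a hyperedge $e$ with $e\setminus\{v\}\subseteq I\cup B$.
\item[Prune.] For $j=1,\dots,d$ in turn, remove from $B$, simultaneously, the last node of every hyperedge $e\subseteq I\cup B$ with $|e\cap S|=j$.
\end{description}

\begin{proof}
The last node of a hyperedge $e\subseteq I\cup S$ is determined by the identifiers in $e\cap S$. So all $Td^2(d+1)=O(d^{10})$ steps have the form described in Section~\ref{sec:prelim}.

Just before pruning step $j$, the set $I\cup B$ contains no hyperedge with fewer than $j$ nodes in $S$. After step $d$ it is independent, and hence so is the output. We also have:
\begin{equation}\label{eq:real}
\text{if $v$ is left out of $B$ or removed from $B$ because of $e$, then $I\cup(e\setminus\{v\})$ is independent.}
\end{equation}
In a proposal, this set lies in the independent set $I\cup B$. In pruning step $j$, it lies in $I\cup B$ and has only $j-1$ nodes in $S$.

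Now suppose that $S$ is good and that $I$ is the greedy independent set of the older nodes. We show that the final $B$ is $\Gr(I,S)$. Let $U$ be closed, with nodes $u_1,u_2,\dots$ in order, and let $X=\Gr(I,U)$. We claim that at all times after the proposal of iteration $i$, we have $u_i\in B$ if and only if $u_i\in X$. By induction, $B$ agrees with $X$ on $u_1,\dots,u_{i-1}$ throughout iteration $i$ and all later ones.
\begin{itemize}
\item If $u_i\notin X$, its witness keeps it out of every proposal from iteration $i$ on.
\item If $u_i\in X$, suppose that in one of these iterations it is left out or removed because of $e$. The other nodes of $e\cap U$ precede $u_i$ and lie in $B$, so $e\cap U\subseteq X$. Put $Y=(e\cap S)\setminus U$. Then $I\cup Y$ is independent by~\eqref{eq:real}, while $e\subseteq I\cup X\cup Y$. This contradicts closedness.
\end{itemize}
Thus, at the end, $B\cap U=\Gr(I,U)$ for every closed $U$ of size at most $d^2$. These sets cover $S$, so each node of $S\setminus B$ has a witness whose other nodes lie in $I$ or among the earlier nodes of $B$. Observation~\ref{obs:greedy} gives $B=\Gr(I,S)$.

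The output is therefore the greedy MIS, unless some age is at least $T$ or one of the $T$ batches is not good. By Lemma~\ref{lem:locality}, for $n\le2^{d-2}$ this has probability at most
\[
n(1-\delta)^T+2T\delta n4^{-d}\le n2^{-d}+2dn4^{-d}\le\tfrac14+\tfrac14,
\]
as required.
\qed
\end{proof}

\subsection{$O((\log n+\min\{\dimn,\log\Delta\})^{11})$ Time in the CONGEST Model}\label{sec:general}

Now let $\cH$ be arbitrary. Run phases $d=2,3,4,\dots$, with each node stopping once it is decided and has announced this. In phase $d$, every undecided node marks itself with probability $1/2$. Let $P$ consist of the marked nodes that lie in no fully marked hyperedge of $\cH_M$ of size greater than $d$. Then $\cH_M[P]$ has dimension at most $d$. Apply Lemma~\ref{lem:bounded} to it, and add the output to $M$.

Let $d_0=\lceil\log n\rceil+\min\{\dimn,\lceil\log\Delta\rceil\}+2$, and consider an undecided node $v$ in a phase $d\ge d_0$. Given that $v$ is marked, it is excluded from $P$ with probability at most $\Delta2^{-d}$, and with probability zero if $d\ge\dimn$. So $v\in P$ with probability at least $1/4$. By Lemma~\ref{lem:bounded}, the phase decides $v$ with probability at least $1/8$, whatever happened earlier.

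The index $R$ of the last phase therefore satisfies $\Pr[R\ge d_0+j]\le n(7/8)^j$ for all $j\ge0$. The running time is $O(R^{11})$, and since $d_0\ge\log n$, its expectation is $O(d_0^{11})$. This proves part~2 of Theorem~\ref{thm:mis} and the first bound in part~3.

\begin{corollary}\label{cor:pram}
Given the list of hyperedges, a randomized PRAM with $O(n+\sum_e|e|)$ processors can find an MIS in expected time $\polylog(m+n)$. In particular, this search problem is in RNC.
\end{corollary}

\begin{proof}
Each step above evaluates conjunctions, disjunctions, counts and maxima over the nodes of a hyperedge or the hyperedges of a node. This takes $O(\log(m+n))$ parallel time. An age, capped at $T$, is drawn with at most $T$ biased coin flips. Finally, $d_0=O(\log(m+n))$.
\qed
\end{proof}

\subsection{$O(\sqrt n)$ Time in the CONGEST Model}\label{sec:sqrt}

Let $N\ge n$ be the known bound on $n$. In a \emph{permutation step}, the undecided nodes draw uniform priorities from $\{1,\dots,2N^2\}$ and are ordered by priority, with ties broken by identifier. Every node that is last in no hyperedge of $\cH_M$ joins $M$. This keeps $M$ independent.

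\begin{lemma}[cf.~\cite{KUW}]\label{lem:sqrt}
If $r\ge1$ nodes are undecided, a permutation step decides at least $s=\sqrt r/2$ of them with probability at least $1/2$.
\end{lemma}

\begin{proof}
A tie occurs with probability at most $1/4$. Condition on there being none, so that the order $v_1,\dots,v_r$ is uniform. Let $v_1,\dots,v_k$ be the longest prefix that is independent in $\cH_M$. Then $k\ge1$, and the whole prefix joins $M$. If fewer than $s$ nodes are decided, then $k<s$, the prefix blocks fewer than $s-k$ nodes, and $v_{k+1}$ is one of them. For a fixed $k$, given $v_1,\dots,v_k$, this has probability at most $(s-k)/(r-k)\le s/r$. The sum over $1\le k<s$ is at most $s^2/r=1/4$.
\qed
\end{proof}

Deciding $\sqrt r/2$ nodes lowers $\sqrt r$ by at least $1/4$. So $O(\sqrt n)$ permutation steps suffice in expectation.

To obtain the minimum in part~3, insert $d^{10}$ permutation steps after phase $d$ of Section~\ref{sec:general}, working on the same set $M$. Each of the two analyses allows $M$ to grow between its steps. The time up to the end of phase $d$ is still $O(d^{11})$. Also, every phase but the first costs at most a constant times the block of permutation steps before it. Both bounds therefore hold for the combined algorithm.

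\subsection{$O(\log^2n)$ Time in the LOCAL Model}\label{sec:local}

Repeat the following phase, measuring distances in the server graph of $\cH_M$. Each undecided node $y$ draws an integer radius $\rho_y\ge0$ with $\Pr[\rho_y\ge j]=2^{-j}$, and caps it at $\lceil\log N\rceil+2$. The \emph{center} of $v$ is the node $y$ of largest identifier with $\mathrm{dist}(v,y)\le\rho_y$. Call $v$ \emph{interior} if this inequality is strict for its center.

If two interior nodes are adjacent, the center of each reaches the other, so they have the same center. Each center collects the subhypergraph induced by its interior nodes, computes an MIS of it, and sends back the result. This takes $O(\log n)$ rounds. The union of the results is an MIS of the subhypergraph induced by all interior nodes, and we add it to $M$.

To see that $v$ is likely to be interior, first ignore the cap. Reveal, in decreasing order of identifier, whether $\rho_y\ge\mathrm{dist}(v,y)$. The first node for which this holds is the center of $v$, and by memorylessness the inequality is then strict with probability $1/2$. The cap changes some radius with probability at most $1/4$. So each phase decides $v$ with probability at least $1/4$, and the expected number of phases is $O(\log n)$. This completes the proof of Theorem~\ref{thm:mis}.

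\section{Concluding Remarks and Open Problems}

The locality lemma relies on two stability properties of the greedy algorithm, (A) and (B), and on the bound $d$ on the size of a hyperedge. There is no induction on the dimension, which is why the dimension does not appear in the exponent. We have not tried to optimize the exponent $11$.

Three questions are left open. The first is whether $\polylog n$ CONGEST rounds suffice when both $\dimn$ and $\log\Delta$ are superpolylogarithmic in $n$. The second is whether Corollary~\ref{cor:pram} can be derandomized; Harris~\cite{Harris} gives a deterministic polylogarithmic algorithm for constant dimension. The third is the conjecture of Beame and Luby~\cite{BL} on the running time of their permutation algorithm, which our analysis does not address.

\end{document}
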